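\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.7cm]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{propn}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{remark}[thm]{Remark}
\newcommand{\Ebb}{\mathbb{E}}
\newcommand{\norm}[1]{\|#1\|}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Fix}{Fix}
\DeclareMathOperator{\Id}{Id}

\title{A short proof of convergence for iterated expansive, set-valued mappings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Luke, Thao and Tam on (sub)linear convergence of Picard
iterations of almost averaged, set-valued mappings under metric regularity. The distance to the
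reference set decreases, and a positive limit is ruled out by inspecting the single annulus that
contains it. This replaces the nested inductions of the original proof and keeps all of its
constants. The theorem as printed overlooks an exceptional set of points, at which it can fail. We
identify this set and show that it is empty whenever the original argument applies. As an
application, linear convergence of nonconvex cyclic projections for inconsistent feasibility is
proved directly, with a better rate.
\end{abstract}

{\small\noindent{\bfseries 2010 Mathematics Subject Classification:} Primary 49J53, 65K10;
Secondary 47H09, 90C26.

\noindent{\bfseries Keywords:} Almost averaged mappings, cyclic projections, metric subregularity,
Picard iteration.}

\section{Introduction}
This note simplifies the proof of the central convergence theorem of Luke, Thao and Tam
\cite[Theorem~2.18]{LTT}.\footnote{Statements and their numbers are quoted from the arXiv versions
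listed in the references.} That theorem concerns iterations $x^{j+1}\in Tx^j$ near a closed set $S$,
which may contain points that are not fixed and may omit points that are. The mapping $T$ is allowed
to be expansive, provided that it is almost averaged and that $T-\Id$ is metrically regular on a
sequence of annuli about $S$. Each annulus has its own constants, so the theorem covers sublinear as
well as linear convergence.

There are two things to prove. The first is that one step of the iteration contracts the distance to
$S$ by a factor $c_i<1$ on the $i$th annulus. This is a two-line computation which goes back to Hesse
and Luke \cite[Lemma~3.1]{HL}, and we keep it. The second is convergence, which needs an argument
because the $c_i$ may tend to $1$. In \cite[Theorem~2.15 and Corollary~2.16]{LTT} the iterates are
followed across an annulus by induction and the exit time is shown to be finite. A new annulus is
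then chosen from the exit point, and a second induction produces a doubly indexed sequence.

Our proof does not follow the iterates across any annulus. The distances to $S$ decrease to a limit
$\ell$. If $\ell$ were positive, a single factor $c_i$ would govern the whole tail of the sequence,
and $\ell\le c_i\ell$ would follow. This device is classical for nonlinear contractions and is
borrowed from Rakotch \cite{Rak} and Boyd and Wong \cite{BW}. What we observe is that it applies to
the scalar sequence $\dist(x^j,S)$, and that it makes both intermediate results of \cite{LTT}
unnecessary.

The later proofs known to us take $S$ to be the set of all fixed points in the domain considered.
Luke, Teboulle and Thao \cite[Theorem~3.11]{LTeT} treat constant parameters, where the one-step
estimate is all that is needed. Thao \cite[Theorem~2]{Thao} uses a fixed sequence of annuli for a
relaxed Douglas--Rachford mapping, invoking \cite[Theorem~2.15]{LTT} on each and omitting the passage
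to the limit. Lauster and Luke \cite[Theorem~16]{LL} treat single-valued mappings on $p$-uniformly
convex spaces, and assume that the iterates of a rate function are summable.

Section~\ref{s:theory} contains the general theory. The two regularity properties are recalled in
Sections~\ref{s:av} and~\ref{s:mr}, and the theorem is proved in Section~\ref{s:conv}. Its printed
statement needs one correction, which is justified in Section~\ref{s:exc}. Section~\ref{s:app} gives
a direct proof of the principal application in \cite{LTT}, linear convergence of cyclic projections.
No result of \cite{LTT}, or of any other cited work, is assumed.

\subsection{Basic definitions and notation}
Let $\Ebb$ be a Euclidean space with open unit ball $\mathbb{B}$, and let
$\mathbb{N}=\{0,1,\dots\}$. For $A\subset\Ebb$ put $\dist(x,A):=\inf_{a\in A}\norm{x-a}$. The set of
points of $A$ attaining this infimum is $P_Ax$; it is nonempty when $A$ is nonempty and closed. For
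$T:\Ebb\rightrightarrows\Ebb$ put $TA:=\bigcup_{a\in A}Ta$, $T^{-1}(v):=\{x\mid v\in Tx\}$ and
$\Fix T:=\{x\mid x\in Tx\}$. We write $T:\Lambda\rightrightarrows\Lambda$ when
$\emptyset\ne Tx\subset\Lambda$ for all $x\in\Lambda$. In formulas for rates, a negative radicand is
to be read as zero.

\section{General theory: Picard iterations}\label{s:theory}
\subsection{Almost averaged mappings}\label{s:av}
The first property limits how much $T$ can expand.

\begin{defn}[almost averaged mappings {\cite[Definition~2.3]{LTT}}]
The mapping $T$ is \emph{pointwise almost averaged} at $y$ on $D$, with averaging constant
$\alpha\in(0,1)$ and violation $\varepsilon\ge0$, if $T=(1-\alpha)\Id+\alpha\widetilde T$ where
$\norm{\tilde x-\tilde y}^2\le(1+\varepsilon/\alpha)\norm{x-y}^2$ for all $x\in D$,
$\tilde x\in\widetilde Tx$ and $\tilde y\in\widetilde Ty$.
\end{defn}

As noted in \cite[Proposition~2.4]{LTT}, this says that for all $x\in D$, $x^+\in Tx$ and $y^+\in Ty$,
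\begin{equation}\label{e:av}
\norm{x^+-y^+}^2\le(1+\varepsilon)\norm{x-y}^2-\tfrac{1-\alpha}{\alpha}\norm{(x^+-x)-(y^+-y)}^2 .
\end{equation}
To check this, put $a=x-y$ and $b=x^+-y^+$ in the identity
\[
\alpha\bigl\|\tfrac1\alpha b-\tfrac{1-\alpha}{\alpha}a\bigr\|^2
=\norm{b}^2+\tfrac{1-\alpha}{\alpha}\norm{b-a}^2-(1-\alpha)\norm{a}^2,
\]
whose left side is then $\alpha\norm{\tilde x-\tilde y}^2$.

\subsection{Metric regularity}\label{s:mr}
The second property will bound the last norm in \eqref{e:av} from below. A \emph{gauge} is a
continuous, strictly increasing, unbounded function $\mu:[0,\infty)\to[0,\infty)$ with $\mu(0)=0$.

\begin{defn}[metric regularity on a set {\cite[Definition~2.17]{LTT}}]
The mapping $\Phi:\Ebb\rightrightarrows\Ebb$ is \emph{metrically regular} with gauge $\mu$ on
$U\times V$ relative to $\Lambda$ if
\[
\dist\bigl(x,\Phi^{-1}(v)\cap\Lambda\bigr)\le\mu\bigl(\dist(v,\Phi(x))\bigr)
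\]
for all $x\in U\cap\Lambda$ and $v\in V$ at which the right side is positive.
\end{defn}

\subsection{Convergence of Picard iterations}\label{s:conv}

\begin{thm}[(sub)linear convergence with metric regularity]\label{t:main}
Let $T:\Lambda\rightrightarrows\Lambda$ and $\Phi:=T-\Id$. Let $S\subset\Lambda$ be nonempty and
closed with $TS\subset F:=\Fix T\cap S$. Fix $\delta>0$ and $\gamma\in(0,1)$, and put
\[
S_r:=\{x\in\Lambda\mid\dist(x,S)<r\},\qquad
R_i:=\{x\in S_{\gamma^i\delta}\mid\dist(x,F)\ge\gamma^{i+1}\delta\}.
\]
Suppose that for each $i\in\mathbb{N}$ there are $\alpha_i\in(0,1)$, $\varepsilon_i\ge0$ and
$\kappa_i>0$ with $\varepsilon_i\alpha_i\kappa_i^2<1-\alpha_i$ such that
\begin{enumerate}[(a)]
\item $T$ is pointwise almost averaged at all $y\in S$ on $S_{\gamma^i\delta}$, with averaging
constant $\alpha_i$ and violation $\varepsilon_i$;
\item
\begin{enumerate}[(i)]
\item $\dist(x,S)\le\dist(x,\Phi^{-1}(v)\cap\Lambda)$ for all $x\in R_i$ and
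$v\in\Phi(P_Sx)\setminus\Phi(x)$;
\item $\Phi$ is metrically regular on $R_i\times\Phi(P_SR_i)$ relative to $\Lambda$, with a gauge
$\mu_i$ satisfying
\begin{equation}\label{e:gauge}
\frac{\mu_i(\dist(v,\Phi(x)))}{\dist(v,\Phi(x))}\le\kappa_i
\qquad\forall x\in R_i,\ \forall v\in\Phi(P_SR_i)\setminus\Phi(x).
\end{equation}
\end{enumerate}
\end{enumerate}
Define the exceptional set $X:=\{x\in S_\delta\setminus S\mid\Phi(P_Sx)\subset\Phi(x)\}$. Then, for
all $x\in R_i\setminus X$ and $x^+\in Tx$,
\begin{equation}\label{e:step}
\dist(x^+,F)\le c_i\dist(x,S),\qquad
c_i:=\sqrt{1+\varepsilon_i-\tfrac{1-\alpha_i}{\alpha_i\kappa_i^2}}<1,
\end{equation}
and every sequence $x^{j+1}\in Tx^j$ that starts in $S_\delta$ and avoids $X$ satisfies
$\dist(x^j,F)\to0$.

Suppose in addition that $\alpha_i\le\bar\alpha$, $\varepsilon_i\le\bar\varepsilon$ and
$\kappa_i\le\bar\kappa$ for all large $i$, where
$\bar\varepsilon\bar\alpha\bar\kappa^2<1-\bar\alpha$. Then each such sequence satisfies
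$\dist(x^{j+1},F)\le\bar c\,\dist(x^j,F)$ for all large $j$, with
$\bar c:=\sqrt{1+\bar\varepsilon-\frac{1-\bar\alpha}{\bar\alpha\bar\kappa^2}}<1$.
\end{thm}

A comparison with \cite[Theorem~2.18]{LTT} is in order before the proof. Assumptions (a) and (b) and
the rates are the same. As there, \eqref{e:gauge} presupposes nonzero denominators, which is
automatic if $T$ has closed values. We need the assumptions for one $\delta$ only, rather than for
all small $\delta$, and $S$ need not lie in the relative interior of $\Lambda$. The set $X$ does not
appear in \cite{LTT}. Section~\ref{s:exc} shows that the statement is false without it, and that the
proof in \cite{LTT} tacitly takes it to be empty.

\begin{proof}[Proof of Theorem~\ref{t:main}]
Let $x\in R_i\setminus X$ and $x^+\in Tx$. If $x\in S$, then $x^+\in F$ and \eqref{e:step} holds.
Otherwise, since $x\notin X$, there are $y\in P_Sx$ and $y^+\in Ty\subset F$ with
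$v:=y^+-y\notin\Phi(x)$. By (b),
\begin{equation}\label{e:eb}
\norm{x-y}\le\dist\bigl(x,\Phi^{-1}(v)\cap\Lambda\bigr)\le\kappa_i\dist(v,\Phi(x))
\le\kappa_i\norm{(x^+-x)-(y^+-y)} .
\end{equation}
Inserting this in \eqref{e:av} gives $\norm{x^+-y^+}\le c_i\norm{x-y}$, and \eqref{e:step} follows.

Now let $(x^j)$ start in $S_\delta$ and avoid $X$, and put $t_j:=\dist(x^j,S)$. If some $t_j$ is
zero, all later iterates lie in $F$ and we are done, so assume that none is. The intervals
$I_i:=[\gamma^{i+1}\delta,\gamma^i\delta)$ partition $(0,\delta)$. Since $F\subset S$,
\begin{equation}\label{e:scalar}
t_j\in I_i\quad\Longrightarrow\quad x^j\in R_i\quad\Longrightarrow\quad
t_{j+1}\le\dist(x^{j+1},F)\le c_it_j .
\end{equation}
Hence $(t_j)$ decreases from $t_0<\delta$ to a limit $\ell$. If $\ell>0$, then $\ell$ lies in some
$I_i$, and so does $t_j$ for all large $j$, because $t_j\downarrow\ell$. Then \eqref{e:scalar} gives
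$\ell\le c_i\ell<\ell$, which is impossible. Thus $\dist(x^{j+1},F)\le t_j\to0$.

Finally, as $t_j\to0$, the index $i$ in \eqref{e:scalar} tends to infinity with $j$. Under the
additional bounds $c_i\le\bar c$ for large $i$, and the last claim follows from \eqref{e:scalar} and
$t_j\le\dist(x^j,F)$.
\end{proof}

\subsection{The exceptional set}\label{s:exc}
At a point of $X$, assumption (b)(i) is vacuous. The next example shows that convergence to $F$ can
then fail, even for a projector onto a convex set.

\begin{eg}[a half-line]\label{eg:half}
Let $\Ebb=\Lambda=\mathbb{R}$, $Tx=\max\{x,0\}$ and $S=F=\{0\}$. Since $2T-\Id=|\cdot|$ is
nonexpansive, (a) holds with $\alpha_i=1/2$ and $\varepsilon_i=1/4$. For $x<0$,
\[
\dist(x,S)=\dist(x,\Phi^{-1}(0))=\dist(0,\Phi(x))=|x|.
\]
For $x>0$ we have $\Phi(x)=\Phi(P_Sx)=\{0\}$, so (b) asks nothing there. Thus (b) holds with
$\mu_i(t)=t$ and $\kappa_i=1$, for every $\delta$ and $\gamma$, and all the assumptions of
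\cite[Theorem~2.18]{LTT} are satisfied. Yet the iteration from any $x^0>0$ is constant and does not
approach $F$. Here $X=(0,\delta)$.
\end{eg}

The restriction disappears under any of the following conditions. The first is the case treated in
\cite[Corollary~2.19]{LTT}. The second is the form of (b)(i) assumed for cyclic projections in
\cite[Theorem~3.14(d)]{LTT}. The third is the inequality asserted at the start of the proof of
\cite[Theorem~2.18]{LTT}, on which the rest of that proof depends. So Theorem~\ref{t:main} gives the
full original conclusion in every case in which the original argument is valid.

\begin{propn}[absence of exceptional points]\label{t:exc}
In the setting of Theorem~\ref{t:main}, each of the following implies $X=\emptyset$:
\begin{enumerate}[(i)]
\item $S=\Fix T\cap\Lambda$;
\item the inequality in {\rm(b)(i)} holds for all $i$, $x\in R_i$ and $v\in\Phi(P_Sx)$;
\item $\dist(x,S)\le\kappa_i\norm{(x^+-x)-(y^+-y)}$ for all $i$, $x\in R_i$, $x^+\in Tx$,
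$y\in P_Sx$ and $y^+\in Ty$.
\end{enumerate}
\end{propn}

\begin{proof}
Suppose that $x\in X$. Then $0<\dist(x,S)<\delta$, so $x$ lies in some $R_i$, as in
\eqref{e:scalar}. Take $y\in P_Sx$ and $y^+\in Ty$, and note that
$v:=y^+-y\in\Phi(y)\subset\Phi(x)$. In case (i), $0\in\Phi(y)\subset\Phi(x)$, so
$x\in\Fix T\cap\Lambda=S$. In case (ii), $x\in\Phi^{-1}(v)\cap\Lambda$, so $\dist(x,S)=0$. In case
(iii), the choice $x^+=x+v$ gives $\dist(x,S)=0$. Each case contradicts $\dist(x,S)>0$.
\end{proof}

\section{Application: cyclic projections}\label{s:app}
Linear convergence of cyclic projections is derived in \cite[Theorem~3.14]{LTT} from the general
theorem, after separate results on projectors and on compositions of almost averaged mappings
\cite[Theorem~3.5 and Proposition~2.10]{LTT}. Here we obtain the counterparts of \eqref{e:av} and
\eqref{e:eb} directly. For the first we expand a square and telescope, as Dao and Phan do for
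intersecting sets \cite[Proposition~3.5 and Lemma~4.4]{DP}; the same expansion occurs in the proof of
\cite[Proposition~3.13]{LTT}. To allow an empty intersection, we compare the iterates with a cycle
instead of a common point.

Let $\Omega_1,\dots,\Omega_m\subset\Ebb$ ($m\ge2$) be nonempty and closed, and put
\[
\Omega:=\Omega_1\times\dots\times\Omega_m,\quad \Pi x:=(x_2,\dots,x_m,x_1),\quad
\Psi:=(P_\Omega-\Id)\circ\Pi,\quad P_0:=P_{\Omega_1}\cdots P_{\Omega_m}P_{\Omega_1}.
\]
Call $z\in\Ebb^m$ a \emph{cycle} if $z\in P_\Omega\Pi z$, and call $z-\Pi z$ its \emph{difference
vector}. The fixed points of $P_0$ are exactly the first components of cycles. Fix a difference
vector $\zeta$ and define
\[
Ju:=(u,\,u-\zeta_1,\,\dots,\,u-\zeta_1-\dots-\zeta_{m-1}),\qquad T_\zeta x:=JP_0x_1,\qquad
\Phi_\zeta:=T_\zeta-\Id .
\]
Then $J\Ebb=\{x\mid x-\Pi x=\zeta\}$, and $J$ multiplies distances by $\sqrt m$. Let
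$S_0\subset\Ebb$ be a nonempty set such that $Js$ is a cycle for each $s\in S_0$. Put
$S_j:=\{(Js)_j\mid s\in S_0\}$ for $j=1,\dots,m$, and $S:=S_1\times\dots\times S_m$. Each $S_j$ is a
translate of $S_0$, and $\Fix T_\zeta\cap S=JS_0$, so
\begin{equation}\label{e:J}
\dist(Ju,S)=\dist(Ju,\Fix T_\zeta\cap S)=\sqrt m\,\dist(u,S_0).
\end{equation}

\begin{thm}[convergence of cyclic projections]\label{t:cp}
Let $U=U_1\times\dots\times U_m$ contain $S$, put $U_{m+1}:=U_1$ and $S_{m+1}:=S_1$, and assume that
$P_{\Omega_j}U_{j+1}\subset U_j$ for $j=1,\dots,m$. Let $\Lambda\subset J\Ebb$ with
$T_\zeta:\Lambda\rightrightarrows\Lambda$, and put $D:=\{x\in U\cap\Lambda\mid x_1\in\Omega_1\}$.
Suppose that there are $\varepsilon_j\in[0,1)$ and $\kappa,\sigma>0$ such that
\begin{enumerate}[(a)]
\item for $j=1,\dots,m$ and all $u\in U_{j+1}$, $s\in S_{j+1}$, $p\in P_{\Omega_j}u$ and
$q\in P_{\Omega_j}s$,
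\[
\langle(u-p)-(s-q),\,q-p\rangle\le\varepsilon_j\norm{(u-p)-(s-q)}\,\norm{q-p};
\]
\item $\dist(x,\Psi^{-1}(\zeta)\cap\Lambda)\le\kappa\dist(\zeta,\Psi(x))$ for all $x\in D$;
\item $\dist(\zeta,\Psi(x))\le\sigma\dist(0,\Phi_\zeta(x))$ for all $x\in D$;
\item $\dist(x,S)\le\dist(x,\Phi_\zeta^{-1}(0)\cap\Lambda)$ for all $x\in D$.
\end{enumerate}
Put $\rho:=\prod_{j=1}^m(1-\varepsilon_j)^{-1}$. Then, for all $x\in D$ and $x^+\in T_\zeta x$,
\begin{equation}\label{e:cp}
\dist(x^+,\Fix T_\zeta\cap S)\le c\,\dist(x,S),\qquad c:=\sqrt{\rho-\tfrac1{m\kappa^2\sigma^2}} .
\end{equation}
If $c<1$ and $S+\delta\mathbb{B}\subset U$, then every sequence $x^{k+1}\in T_\zeta x^k$ with
$x^0\in D$ and $\dist(x^0,S)<\delta$ satisfies
$\dist(x^k,\Fix T_\zeta\cap S)\le c^k\dist(x^0,S)$, that is,
$\dist(x_1^k,S_0)\le c^k\dist(x_1^0,S_0)$.
\end{thm}

\begin{proof}
Write $x=Ju$ and $x^+=Ju^+$. Since $u\in\Omega_1\cap U_1$, there are points $u_{m+1}=u$ and
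$u_j\in P_{\Omega_j}u_{j+1}\subset U_j$ with $u_1=u^+$. Fix $s\in S_0$, and let $z:=Js$ and
$z_{m+1}:=s$. Put $e_j:=u_j-z_j$ and $h_j:=e_{j+1}-e_j$. Assumption (a) gives
$-2\langle h_j,e_j\rangle\le\varepsilon_j(\norm{e_j}^2+\norm{h_j}^2)$, so
\[
\norm{e_{j+1}}^2=\norm{e_j+h_j}^2\ge(1-\varepsilon_j)\bigl(\norm{e_j}^2+\norm{h_j}^2\bigr).
\]
Chain these inequalities and apply the Cauchy--Schwarz inequality to $\sum_jh_j=u-u^+$ to get
\begin{equation}\label{e:cpav}
\rho\norm{u-s}^2\ge\norm{u^+-s}^2+\sum_{j=1}^m\norm{h_j}^2\ge\norm{u^+-s}^2+\tfrac1m\norm{u-u^+}^2 .
\end{equation}

Next, a point $w\in\Psi^{-1}(\zeta)\cap\Lambda$ satisfies $w=\Pi w+\zeta\in P_\Omega\Pi w$. It is
therefore a cycle with $w=Jw_1$, and so belongs to $\Phi_\zeta^{-1}(0)$. By (d), (b) and (c),
\[
\dist(x,S)\le\dist\bigl(x,\Psi^{-1}(\zeta)\cap\Lambda\bigr)\le\kappa\sigma\norm{x-x^+}.
\]
By \eqref{e:J} this says that $\dist(u,S_0)\le\kappa\sigma\norm{u-u^+}$. Insert this in
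\eqref{e:cpav} and take the infimum over $s\in S_0$. The result is
$\dist(u^+,S_0)\le c\,\dist(u,S_0)$, which is \eqref{e:cp}. Under the final assumptions,
\eqref{e:cp} keeps the iterates in $D\cap(S+\delta\mathbb{B})$, so it can be iterated.
\end{proof}

\begin{remark}[comparison with {\cite[Theorem~3.14]{LTT}}]
Assumptions (a) and (b) are elemental subregularity and subtransversality, written out. The rate in
\cite{LTT} has the factor $1+4\varepsilon_j(1+\varepsilon_j)/(1-\varepsilon_j)^2$ where \eqref{e:cp}
has the smaller factor $1+\varepsilon_j/(1-\varepsilon_j)$. The statements differ in three further
respects.
\begin{enumerate}[(i)]
\item The printed form of (a) pairs $\Omega_j$ with $S_j$ and $U_j$. Composing the projectors, there
as here, requires the property on the sets $S_{j+1}$ and $U_{j+1}$ to which $P_{\Omega_j}$ is
applied. We have shifted the index accordingly, and make no claim for the unshifted form.
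\item The starting point is taken in $\Lambda$ and in an enlargement of $S$ contained in $U$. These
restrictions are made in the proof in \cite{LTT}, though not in the statement.
\item Several difference vectors are formally allowed in \cite{LTT}, but given (a) this adds no
generality. Subtransversality is assumed there at every $\hat x$ in the product $S$ for
$\hat x-\Pi\hat x$, which by \cite[Definition~3.6]{LTT} requires $\hat x-\Pi\hat x\in\Psi(\hat x)$.
Hence $S_j\subset P_{\Omega_j}s$ for each $s\in S_{j+1}$. Taking $u=s$ in (a) shows that
$P_{\Omega_j}s$ is a single point, so $S$ is a single cycle.
\end{enumerate}
\end{remark}

\end{document}
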